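# AN EQUIVALENCE THEOREM FOR THE θ-SCHEME AND OTHER STATIONARY SPLITTING METHODS IN COMPOSITE CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sums of convex functions, all but at most one of which have Lipschitz gradients. The methods studied are all splitting schemes with fixed coefficients and finite memory that are exact for constant fields, have a simple principal eigenvalue, and have nonnegative weights. The Glowinski–Le Tallec θ-scheme is one of them. For such a scheme we prove that three properties, each required in all Hilbert spaces, are equivalent: the residual tends to zero on every problem that is bounded below; the best residual is $O(k^{-1/2})$ on every solvable problem; the last residual is $O(1/k)$ uniformly over solvable problems. A scheme with these properties, started consistently, stays within $O(\Delta t)$ of the gradient flow for all time. On solvable problems it converges weakly, with last-iterate objective error $o(1/k)$. Its worst-case linear factor on $\mu$-strongly convex problems is $1-\mu\Delta t+O(\mu^2\Delta t^2)$ as $\mu\to0$. The constants come from a compactness argument and are not explicit.

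*2020 Mathematics Subject Classification.* Primary: 90C25; Secondary: 49M27, 47J35, 65K05.

*Key words and phrases.* Splitting method, θ-scheme, equivalence theorem, gradient flow, convergence rate.

## 1. Introduction

Let $f$ and $g$ be closed proper convex functions on a Hilbert space, with $\nabla g$ Lipschitz of constant $1/\sigma$. The minimizers of $f+g$ are the solutions of
$$0\in A(z)+B(z),\qquad A=\partial f,\quad B=\nabla g,\tag{1}$$
and hence the steady states of the gradient flow
$$z'+A(z)+B(z)\ni0,\qquad z(0)=z_0.\tag{2}$$
Many methods for (1) are time discretizations of (2). Examples are the Douglas–Rachford and Peaceman–Rachford methods (DRSM and PRSM) [16], and the θ-scheme of Glowinski and Le Tallec [10]. With $0<\theta<1/2$, $\beta_1=\theta\Delta t$ and $\beta_2=(1-2\theta)\Delta t$, the latter is
$$\begin{aligned}
z^{k+\theta}&\in z^k-\beta_1\big(Az^{k+\theta}+Bz^k\big),\\
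z^{k+1-\theta}&\in z^{k+\theta}-\beta_2\big(Az^{k+\theta}+Bz^{k+1-\theta}\big),\\
z^{k+1}&\in z^{k+1-\theta}-\beta_1\big(Az^{k+1}+Bz^{k+1-\theta}\big),
\end{aligned}\tag{3}$$
where the first two lines use the same element of $Az^{k+\theta}$.

Haubruge, Nguyen and Strodiot [13] proved convergence of (3) for $\beta_2\le\beta_1<2\sigma$. Ma and Liao [18] extended this to Hilbert spaces, obtained an ergodic $O(1/k)$ rate for $\beta_1<\sigma$, and proposed a hybrid of DRSM and PRSM. Their motivation is that some splittings should reach the steady state more efficiently than others. Their deblurring experiment, however, contains a coincidence. Across three schemes and several step sizes, the iteration counts range from 763 to 2852, while the iteration count multiplied by $\Delta t$ always lies between 2281 and 2289 (see Section 6).

This suggests that a convergent splitting scheme has to move at the speed of the flow (2). We prove this for every scheme with fixed coefficients that satisfies Assumption 1 below, with any number of stages and any finite memory. The only further hypothesis is qualitative: the residual tends to zero on all problems that are bounded below, in all Hilbert spaces. It implies the optimal last-iterate order $1/k$ and a first-order error bound for (2) on the whole half-line. The same conclusions follow if the residuals are square summable on solvable problems, which is what a standard Fejér argument gives.

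For the unsplit implicit Euler method, first-order bounds without regularity assumptions are due to Rulla [21] and Nochetto, Savaré and Verdi [20]. For particular splittings, the relation to (2) has been studied on finite intervals [16], under regularity assumptions [9, 12], and with vanishing steps [6]. Rates for (1) are usually proved one scheme at a time; see [7, 8, 17] for DRSM. The frameworks of [15, 23] treat general schemes, but a Lyapunov function or multiplier of prescribed form must first be found.

The closest converse result that we know is that of Kharitenko and Scherer [14]. They show that a multiplier test is necessary for robust stability of certain feedback systems in all dimensions. Our setting has an eigenvalue at one, nonunique steady states and sublinear convergence, and our hypothesis contains no uniform bound. Summing inequalities along time shifts is an idea from the lossless S-procedure [19], and periodic orbits are used as obstructions to convergence in [11]. Both ideas influence Section 3. The main additional step is to separate the oscillation of an orbit from a drift that may be much larger.

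Section 2 defines the schemes. Section 3 states the main theorems and derives a dissipation inequality from convergence. Section 4 deduces the error bounds from that inequality. Applications follow in Section 5, and Section 6 returns to the data of [18].

## 2. Preliminaries

### 2.1. Problems and their flows

Fix $m\ge1$, $\sigma_1\ge0$ and $\sigma_2,\dots,\sigma_m>0$. A *problem* consists of a real Hilbert space $\mathcal H$ and closed proper convex functions $f_1,\dots,f_m$ on it, where $f_j$ has a $1/\sigma_j$-Lipschitz gradient whenever $\sigma_j>0$. Problem (1) is the case $m=2$, $\sigma_1=0$. Put $F=\sum_jf_j$ and $G=\arg\min F$. The problem is *solvable* if $G\neq\emptyset$. We write $S(t)$ for the contraction semigroup generated by $-\partial F$ [3], and $\partial_\varepsilon$ for the $\varepsilon$-subdifferential.

The admissible $f_j$ are exactly the Moreau envelopes, with parameter $\sigma_j$, of arbitrary closed proper convex functions $\varphi_j$ [2, Theorem 18.15]. Here $\varphi_j=f_j$ if $\sigma_j=0$. The two functions have the same infimum and the same minimizers, and
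$$p\in\partial f_j(x)\iff p\in\partial\varphi_j(x-\sigma_jp),\quad\text{in which case}\quad f_j(x)=\varphi_j(x-\sigma_jp)+\tfrac{\sigma_j}2\|p\|^2.\tag{4}$$

The next lemma is known [20, 21]. We include its short proof.

**Lemma 2.1.** *Let $p\in\partial F(Y^0)$ and $Y^{k+1}=\operatorname{prox}_F(Y^k)$. Then $\|Y^k-S(k)Y^0\|\le\|p\|$ for all $k$.*

*Proof.* Put $p^0=p$ and $p^k=Y^{k-1}-Y^k\in\partial F(Y^k)$. Let $Y(t)$ be the piecewise linear interpolant. On $[k-1,k]$, convexity gives $-Y'(t)=p^k\in\partial_{\varepsilon_k}F(Y(t))$, where
$$\varepsilon_k=\langle p^{k-1}-p^k,p^k\rangle\le\tfrac12\big(\|p^{k-1}\|^2-\|p^k\|^2\big).$$
Hence $\frac{d}{dt}\|Y(t)-S(t)Y^0\|^2\le2\varepsilon_k$ there. Integrate and sum. □

### 2.2. Stationary splitting schemes

We use the format of general linear methods [5]. A scheme has a state $\xi^k\in\mathcal H^d$ and $s$ stages. Stage $i$ uses the function $f_{j(i)}$, and
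$$x^k=P\xi^k-\Delta t\,Qp^k,\qquad p_i^k\in\partial f_{j(i)}(x_i^k),\qquad \xi^{k+1}=M\xi^k-\Delta t\,Np^k.\tag{5}$$
The real matrices $M,N,P,Q$ are fixed. The matrix $Q$ is lower triangular, with $Q_{ii}\ge0$, and $Q_{ii}>0$ if $\sigma_{j(i)}=0$. Thus each stage is a proximal step or a gradient evaluation, and every $\xi^0$ determines a unique *orbit*.

**Assumption 1.**

(a) There are $e,e_1,\dots,e_m\in\mathbb R^d$ and $c\in\mathbb R^s$ such that, for all vectors $z,b_1,\dots,b_m$ and $v=-\sum_jb_j$, the sequences
$$\xi^k=e\otimes(z+k\Delta t\,v)+\Delta t\sum_je_j\otimes b_j,\qquad x_i^k=z+(k+c_i)\Delta t\,v,\qquad p_i^k=b_{j(i)}\tag{6}$$
satisfy the two linear equations in (5).

(b) The number $1$ is an algebraically simple eigenvalue of $M$.

(c) If $\pi^TM=\pi^T$ and $\pi^Te=1$, then the *weights* $w=N^T\pi$ are nonnegative.

Condition (a) says that the scheme is exact for constant fields. For $v=0$ it says that steady states carry no splitting error. It implies $Me=e\ne0$, so $\pi$ is well defined. Applying $\pi^T$ to the state equation for (6) gives
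$$\sum_{i:\,j(i)=j}w_i=1\qquad(1\le j\le m).$$
In particular, (c) is automatic when each function is used once per step.

We define the *residual* by
$$r_k=\frac{\|\xi^{k+1}-\xi^k\|}{\Delta t}+\max_{j(i)=j(i')}\|p_i^k-p_{i'}^k\|.$$
The *output* is $u^k=x^k_{i_1}$, where $i_1$ is any fixed stage of $f_1$. Given $z_0$ and $b_j\in\partial f_j(z_0)$, the *standard start* is $\xi^0=e\otimes z_0+\Delta t\sum_je_j\otimes b_j$. For this start we write $V_0=\|\sum_jb_j\|$.

### 2.3. A reformulation

Replacing $f_j$ by $\Delta t f_j$ and $\sigma_j$ by $\sigma_j/\Delta t$, we take $\Delta t=1$ here and in the proofs. Constants $C$ depend on the scheme and on the normalized $\sigma_j$, but not on the problem or the orbit. Replacing each $f_j$ by $\lambda^2f_j(\cdot/\lambda)$, with $\lambda>0$, preserves admissibility and multiplies orbits by $\lambda$.

Put $\lambda_j=\pi^Te_j$ and $\Lambda b=\sum_j\lambda_jb_j$. Along an orbit define
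$$b_j^k=\sum_{j(i)=j}w_ip_i^k,\qquad v^k=-\sum_jb_j^k,\qquad q^k=\pi^T\xi^k.$$
Define the deviations $\tilde\xi^k,\tilde p^k$ from (6) by
$$\xi^k=e\otimes(q^k-\Lambda b^k)+\sum_je_j\otimes b_j^k+\tilde\xi^k,\qquad p_i^k=b_{j(i)}^k+\tilde p_i^k.\tag{7}$$
By Assumption 1(a), the linear equations in (5) become
$$q^{k+1}=q^k+v^k,\qquad x_i^k=q^k-\Lambda b^k+c_iv^k+\tilde x_i^k,\qquad \tilde x^k=P\tilde\xi^k-Q\tilde p^k,\tag{8}$$
together with
$$\begin{gathered}\tilde\xi^{k+1}=M\tilde\xi^k-N\tilde p^k-\sum_j(e_j-\lambda_je)\otimes(b_j^{k+1}-b_j^k),\\ \pi^T\tilde\xi^k=0,\qquad\sum_{j(i)=j}w_i\tilde p_i^k=0.\end{gathered}\tag{9}$$
We call $\alpha^k=(\tilde\xi^k,\tilde p^k,b^{k+1}-b^k)$ the *defect*. It vanishes on every uniform motion (6), whatever its speed.

**Lemma 2.2.** *Under Assumption 1:*

(a) $C^{-1}r_k\le\|v^k\|+\|\tilde\xi^k\|+\|\tilde p^k\|\le Cr_k$;

(b) $r_{k+1}+\|\alpha^k\|\le Cr_k$;

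(c) *$\partial F(u^k)$ has an element of norm at most $Cr_k$;*

(d) *for the standard start, $r_0+\|u^0-z_0\|\le CV_0$.*

*Proof.* We have $\xi^{k+1}-\xi^k=e\otimes v^k+(M-I)\tilde\xi^k-N\tilde p^k$ and $v^k=\pi^T(\xi^{k+1}-\xi^k)$. Since $M-I$ is injective on $\pi^\perp$, (a) follows.

Solving stage by stage shows that the solution of $x=\zeta-Qp$, $p_i\in\partial f_{j(i)}(x_i)$, is a $C$-Lipschitz function of $\zeta$. Hence $\|p^{k+1}-p^k\|\le Cr_k$, which gives (b).

By (8), $\|x_i^k-u^k\|\le Cr_k$. So $p^k_{i_1}+\sum_{j\ge2}\nabla f_j(u^k)$ is within $Cr_k$ of $-v^k$, which gives (c).

For the standard start, $x_i=z_0$ and $p_i=b_{j(i)}$ solve the stage system with $\zeta=P\xi^0-c\otimes v$. Lipschitz dependence on $\zeta$ gives (d). □

A *defect term* is a sequence $\psi^k$ given by a fixed linear combination of finitely many components of $\alpha^k,\alpha^{k+1},\dots$. A *label* of $f_j$ is a pair $a=(i,l)$ with $j(i)=j$ and $l\ge0$ an integer. We write
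$$x_a^k=x_i^{k+l},\qquad p_a^k=p_i^{k+l},\qquad y_a^k=x_a^k-\sigma_jp_a^k,\qquad t_a=l+c_i.$$
For labels $a,a'$ of the same function, (7) and (8) show that the following are defect terms:
$$p_a^k-p_{a'}^k,\qquad x_a^k-(q^k-\Lambda b^k+t_av^k),\qquad y_a^k-y_{a'}^k-(t_a-t_{a'})v^k.\tag{10}$$

**Lemma 2.3.** *Let Assumption 1 hold, and let $a,a'$ be labels of the same function. There are $C$ and $J$, depending also on $a,a'$, such that every orbit satisfies, for all $K$,*
$$\|v^{K+1}\|^2+\sum_{k=0}^K\Big(|\langle p_a^k-p_{a'}^k,v^k\rangle|+\langle p_a^k-p_{a'}^k,x_a^k-x_{a'}^k\rangle\Big)\le C\Big(r_0^2+\sum_{k=0}^{K+J}\|\alpha^k\|^2\Big).$$

*Proof.* Call a defect term $\psi$ *good* if $\sum_{k\le K}|\langle\psi^k,v^k\rangle|$ obeys a bound of the stated form. Good terms form a linear space. Moreover, $(\psi^k)$ is good if and only if $(\psi^{k+1})$ is good, because $v^{k+1}-v^k$ is a defect term and $|\langle\psi^0,v^0\rangle|\le Cr_0^2$.

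Monotonicity and (10) give
$$0\le\langle p_a^k-p_{a'}^k,x_a^k-x_{a'}^k\rangle=(t_a-t_{a'})\langle p_a^k-p_{a'}^k,v^k\rangle+E^k,\tag{11}$$
where $E^k$ is an inner product of two defect terms. This controls the sum of the negative parts of $\langle p_i^{k+1}-p_i^k,v^k\rangle$. We also have
$$\sum_iw_i\langle p_i^{k+1}-p_i^k,v^k\rangle=\tfrac12\big(\|v^k\|^2-\|v^{k+1}\|^2+\|v^{k+1}-v^k\|^2\big).$$
Summing over $k$ bounds $\|v^{K+1}\|^2$ and shows that $p_i^{k+1}-p_i^k$ is good whenever $w_i>0$.

Each function has a stage $i$ with $w_i>0$. Let $i'$ be any stage of that function, and choose an integer $T>|c_i-c_{i'}|$. Inequality (11) controls the negative parts of the inner products of $v^k$ with both $p_{i'}^{k+T}-p_i^k$ and $p_i^{k+2T}-p_{i'}^{k+T}$. The sum of these two terms is good, so each is good. By shifts and linear combinations, every $p_a^k-p_{a'}^k$ is good. The remaining bound follows from (11). □

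## 3. The equivalence theorem

**Theorem 3.1.** *Suppose that the scheme (5) satisfies Assumption 1, and fix $\Delta t=h>0$. The following are equivalent, with problems ranging over all real Hilbert spaces.*

(i) *$r_k\to0$ along every orbit of every problem with $\inf F>-\infty$.*

(ii) *$\min_{l\le k}r_l=O(k^{-1/2})$ along every orbit of every solvable problem. The implied constant may depend on the problem and the orbit.*

(iii) *There is $C$ such that $hr_k\le C\big(\operatorname{dist}(u^0,G)+hr_0\big)/(k+1)$ along every orbit of every solvable problem.*

(iv) *In the normalization of Section 2.3, there is $C$ such that $\sum_{k\ge0}\|\alpha^k\|^2\le Cr_0^2$ along every orbit of every problem.*

*If $m=1$, it suffices to require (i) for solvable problems.*

We call a scheme with these properties *convergent at step $h$*.

**Theorem 3.2.** *Suppose that (5) satisfies Assumption 1 and is convergent at step $h$. There is $C$ such that the following hold for all $\Delta t\in(0,h]$, all problems and all orbits.*

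(a) *For $k\ge l$, we have $r_k\le Cr_l$ and*
$$\|u^k-S((k-l)\Delta t)u^l\|\le C\Delta t\,r_l.$$
*For the standard start,*
$$\sup_{k\ge0}\|u^k-S(k\Delta t)z_0\|\le C\Delta t\,V_0.\tag{12}$$

(b) *If the problem is solvable, $u^k$ converges weakly to a point of $G$. With $R=\operatorname{dist}(u^0,G)+\Delta t\,r_0$,*
$$r_k\le\frac{CR}{(k+1)\Delta t},\qquad F(u^k)-\min F\le\frac{CR^2}{(k+1)\Delta t}.$$
*Both left-hand sides are $o(1/k)$.*

In this section we show that each of (i) and (ii) implies (iv). The main step turns a failure of (iv) into a single problem on which the scheme oscillates forever.

**Proposition 3.3.** *Let Assumption 1 hold. Suppose that $\liminf r_k=0$ along every orbit of every solvable problem, and that (iv) fails. Then there is a problem with $\inf F>-\infty$ and all $\varphi_j$ Lipschitz that has an orbit with $\inf_kr_k>0$. If $m=1$, this problem can be taken solvable.*

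*Proof.* **Step 1: summation over time.** For each $n$, choose an orbit and $K$ with $\sum_{k\le K}\|\alpha^k\|^2>nr_0^2$. Add to $\varphi_1$ the indicator of a closed ball containing all its points $y_i^k$ with $k\le K+1$. By (4), these steps are unchanged. The new $f_1$ has bounded domain or grows quadratically, so the new problem is solvable.

Continue the orbit until its residual is small, and rescale. We obtain $K_n$ with
$$\sum_{k=0}^{K_n}\|\alpha^k\|^2=1,\qquad r_0^2\le\frac1n,\qquad r_{K_n}^2\le\frac1n.\tag{13}$$

For a scalar quantity $X^k$, write $[\![X]\!]=\lim_n\sum_{k=0}^{K_n}X^k$, where the sum is evaluated on the $n$-th orbit. By (13), Lemmas 2.2(b) and 2.3, and a diagonal argument, we may assume that this limit exists for inner products of defect terms, for $\langle p_a^k-p_{a'}^k,v^k\rangle$, and for the gaps
$$H^k(a,a')=\varphi_j(y_a^k)-\varphi_j(y_{a'}^k)-\langle p_{a'}^k,y_a^k-y_{a'}^k\rangle.$$
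Here $a,a'$ are labels of $f_j$, and $0\le H^k(a,a')\le\langle p_a^k-p_{a'}^k,x_a^k-x_{a'}^k\rangle$.

If $|X^k|\le Cr_k^2$, then (13) gives
$$[\![X^{k+1}-X^k]\!]=0.\tag{14}$$
Thus the correlations $[\![\langle\alpha_\mu^{k+l},\alpha_{\mu'}^{k+l'}\rangle]\!]$ of the components of $\alpha$ form a positive semidefinite kernel that depends on $l,l'$ only through $l-l'$. Realizing this kernel as a Gram matrix gives a real Hilbert space $\mathcal K$, an orthogonal operator $U$ on it, and vectors $\hat\alpha_\mu$ such that the correlations equal $\langle U^l\hat\alpha_\mu,U^{l'}\hat\alpha_{\mu'}\rangle$.

Each defect term $\psi$ now has an image $\hat\psi\in\mathcal K$, and $[\![\langle\psi,\psi'\rangle]\!]=\langle\hat\psi,\hat\psi'\rangle$. In particular, $\|\hat\alpha\|=1$ and the sequence $U^l\hat\alpha$ satisfies (9).

**Step 2: bounded subgradients in the limit.** Write $\delta X^k=X^{k+l}-X^k$, and put
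$$V(l)=[\![\|\delta v\|^2]\!],\qquad W(l)=[\![\|\delta b\|^2]\!].$$
In this step the constants do not depend on $l$. Note that $[\![\|\delta\tilde x\|^2+\|\delta\tilde p\|^2]\!]\le C$.

Multiply $\langle\delta p_i,\delta x_i\rangle\ge\sigma_{j(i)}\|\delta p_i\|^2$ by $w_i$ and sum. Jensen's inequality and (8) give
$$\sum_j\sigma_j\|\delta b_j\|^2\le-\langle\delta v,\delta q\rangle+\langle\delta v,\Lambda\delta b\rangle+\sum_iw_i\langle\delta p_i,c_i\delta v+\delta\tilde x_i\rangle.$$
Since $\delta q^{k+1}=\delta q^k+\delta v^k$, (14) gives $[\![-\langle\delta v,\delta q\rangle]\!]=V(l)/2$. Also, $\delta b_1=-\delta v-\sum_{j\ge2}\delta b_j$, and $\sigma_j>0$ for $j\ge2$. Hence $W\le CV+C(1+\sqrt W)(1+\sqrt V)$, and so
$$W(l)\le C(1+V(l)).\tag{15}$$

Cyclic monotonicity gives, for each stage $i$,
$$\sum_{t=1}^l\langle p_i^{k+t}-p_i^k,\;x_i^{k+t}-x_i^{k+t-1}\rangle\ge0.$$
The second factor differs from $v^{k+t}$ by at most $C(\|\alpha^{k+t-1}\|+\|\alpha^{k+t}\|)$. By (14), $[\![\langle v^{k+t}-v^k,v^{k+t}\rangle]\!]=V(t)/2$. Summing with the weights $w_i$ therefore yields
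$$\sum_{t=1}^lV(t)\le C\sum_{t=1}^l\big(1+\sqrt{W(t)}\big).$$
Together with (15), this gives $l^{-1}\sum_{t=1}^lW(t)\le C$.

Let $\beta\in\mathcal K^m$ be the image of $b^{k+1}-b^k$, and put $\Sigma_t=\sum_{0\le t'<t}U^{t'}\beta$. Then $\|\Sigma_t\|^2=W(t)$. The last bound forces the components of $\beta$ to be orthogonal to $\operatorname{Fix}U$. It also shows that $-l^{-1}\sum_{t=1}^l\Sigma_t$ has a weak cluster point $\hat b$. Since $(U-I)\Sigma_t=U^t\beta-\beta$, the mean ergodic theorem gives
$$(U-I)\hat b=\beta,\qquad \hat b_j\perp\operatorname{Fix}U.$$

Set $\hat b^l=U^l\hat b$, $\hat v=-\sum_j\hat b_j$ and $\hat q^l=\sum_{0\le t<l}U^t\hat v$. Define $\hat\xi^l,\hat p^l,\hat x^l$ by (7) and (8), with deviations taken from $U^l\hat\alpha$. These sequences satisfy the linear equations in (5), and their defect is $U^l\hat\alpha$.

For $a=(i,l)$, write $\hat p_a=\hat p_i^l$ and $\hat y_a=\hat x_i^l-\sigma_{j(i)}\hat p_i^l$. The vectors $\hat p_i^l$ and $\hat x_i^l-\hat q^l$ are bounded, and the mean ergodic theorem gives
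$$\|\hat q^l\|=o(l).\tag{16}$$
It remains to find convex functions that have these subgradients.

**Step 3: the drift contributes nothing.** For labels of $f_j$, define
$$\omega(a,a')=[\![\langle p_a-p_{a'},v\rangle]\!]-\langle\hat p_a-\hat p_{a'},\hat v\rangle.$$
This function is additive: $\omega(a,a')+\omega(a',a'')=\omega(a,a'')$. It is also invariant under a common shift of the labels, by (14) and because $v^{k+1}-v^k$ has image $(U-I)\hat v$. Therefore there are numbers $\kappa_j,\omega_i$ with
$$\omega\big((i,l),(i',l')\big)=\kappa_j(l-l')+\omega_i-\omega_{i'}.$$
For any four labels of $f_j$, (10) gives
$$[\![\langle p_a-p_{a'},y_{a''}-y_{a'''}\rangle]\!]=\langle\hat p_a-\hat p_{a'},\hat y_{a''}-\hat y_{a'''}\rangle+(t_{a''}-t_{a'''})\,\omega(a,a').\tag{17}$$

Take $a=a''=(i,l)$ and $a'=a'''=(i',0)$. The left side is nonnegative, so (16) yields
$$(l+c_i-c_{i'})(\kappa_jl+\omega_i-\omega_{i'})\ge-o(l).\tag{18}$$
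Thus $\kappa_j\ge0$ for all $j$. On the other hand,
$$\sum_j\kappa_j=-[\![\langle v^{k+1}-v^k,v^k\rangle]\!]+\langle U\hat v-\hat v,\hat v\rangle=\tfrac12V(1)-\tfrac12\|U\hat v-\hat v\|^2=0.$$
Hence every $\kappa_j$ vanishes. Now (18) gives $\omega_i\ge\omega_{i'}$ for every ordered pair of stages of $f_j$. So $\omega\equiv0$.

**Step 4: the limiting problem.** For labels of $f_j$, put
$$\Phi(a,a')=[\![H(a,a')]\!]+\langle\hat p_{a'},\hat y_a-\hat y_{a'}\rangle.$$
The identity
$$H(a,a'')=H(a,a')+H(a',a'')+\langle p_{a'}-p_{a''},y_a-y_{a'}\rangle$$
and (17), with $\omega=0$, show that $\Phi$ is additive. It is also shift invariant. Hence $\Phi((i,l),(i',l'))=\kappa_j'(l-l')+\phi_i-\phi_{i'}$ for some numbers $\kappa'_j,\phi_i$.

Since $H\ge0$, we have $\Phi(a,a')\ge\langle\hat p_{a'},\hat y_a-\hat y_{a'}\rangle$. Apply this to $(i,l)$ and $(i,0)$ in both orders. By (16), $\kappa_j'=0$. The same inequality then shows that
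$$\hat\varphi_j(y)=\sup_{a=(i,l),\ j(i)=j}\big\{\phi_i+\langle\hat p_a,y-\hat y_a\rangle\big\}$$
satisfies $\hat\varphi_j(\hat y_a)=\phi_i$ and $\hat p_a\in\partial\hat\varphi_j(\hat y_a)$. This function is convex, and it is Lipschitz because the slopes are bounded.

Let $\hat f_j$ be the corresponding envelopes. By (4), $(\hat\xi^l)$ is an orbit of this problem. Its defect has norm one at every step, so its residuals are bounded away from zero by Lemma 2.2(b).

Summing the subgradient inequalities at step $l$ with the weights $w_i$ gives
$$\hat F(x)\ge\langle U^l\hat v,\hat q^l-x\rangle-C_*,$$
where $C_*$ is independent of $x$ and $l$. Average over $0\le l<J$, and use
$$\sum_{l<J}\langle U^l\hat v,\hat q^l\rangle=\tfrac12\|\hat q^J\|^2-\tfrac J2\|\hat v\|^2.$$
Letting $J\to\infty$, (16) gives $\hat F(x)\ge-\frac12\|\hat v\|^2-C_*$. Thus $\hat F$ is bounded below.

If $m=1$, replace $\hat\varphi_1$ by $\max\{\hat\varphi_1,\min_i\phi_i\}$. The orbit is unchanged and the minimum is attained. □

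**Lemma 3.4.** *Under Assumption 1, if a problem and an orbit as in the conclusion of Proposition 3.3 exist, then (ii) fails.*

*Proof.* The $f_j$ are continuous. By Fenchel duality, there are $b_j^*$ with $\sum_jb_j^*=0$ and
$$\inf F=\sum_j\inf\big(f_j-\langle b_j^*,\cdot\rangle\big).$$
Subtract these linear functions from the $f_j$, and subtract from the orbit the sequence (6) with $z=0$, $b=b^*$. The residuals are unchanged, and the new $\varphi_j$ are still Lipschitz. We may thus assume $\inf F=\sum_j\inf f_j$.

A minimizing sequence for $F$ now minimizes each $f_j$. When $\sigma_j>0$, the gradient $\nabla f_j$ tends to zero along it. By (4) and the Lipschitz property, the sequence also minimizes each $\varphi_j$. Given $\eta>0$, we can therefore choose $\bar x$ with $\varphi_j(\bar x)\le\inf\varphi_j+\eta$ for all $j$.

For a large integer $K$, put $\tau=\sqrt{\eta/K}$. On $\mathcal H\times\mathbb R$ define
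$$\varphi_j^K(y,\zeta)=\max\{\varphi_j(y)+\tau\zeta,\ \varphi_j(\bar x)\}.$$
All these functions are minimized at $(\bar x,0)$.

Append to the given orbit the scalar motion (6) with $b_j=\tau$ and $z=(m+2)K\tau$. For large $K$, the last coordinate of every $y_i^k$ with $k\le K$ is at least $K\tau$. At these points $\tau\zeta\ge\eta$, so the first entry of the maximum is active. Up to step $K$, the extended sequence is therefore an orbit of the new problem. Its residuals are at least those of the given orbit. Its initial state is within $C_\eta+C\sqrt{\eta K}$ of $e\otimes(\bar x,0)$, where $C_\eta$ is independent of $K$.

Choose first $\eta$ small and then $K$ large, and translate and rescale. For every $n$ we obtain a problem with $f_j\ge0=f_j(0)$, an orbit, and $K_n\ge n$ such that
$$\|\xi^0\|=2^{-n},\qquad\min_{k\le K_n}r_k\ge2^nK_n^{-1/2}.$$
The Hilbert direct sum of these problems is a solvable problem, and (5) acts on it componentwise. The combined orbit violates (ii). □

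Each of (i) and (ii) implies $\liminf r_k=0$ on solvable problems. For (ii), recall from Lemma 2.2(b) that a zero residual stays zero. Proposition 3.3 now gives (i)⇒(iv), including the version for $m=1$. With Lemma 3.4 it gives (ii)⇒(iv).

## 4. Convergent schemes as inexact proximal point methods

Throughout this section, Assumption 1 and (iv) hold. We show that a moving average of the orbit is an inexact proximal point sequence with summable errors. The error is measured as in the hybrid method of Solodov and Svaiter [22].

**Lemma 4.1.** *For every orbit there are $Z^k\in\mathcal H$, $X^k\in\operatorname{dom}F$ and $\varepsilon_k\ge0$ with the following properties. Put*
$$\bar v^k=Z^{k+1}-Z^k,\qquad\eta_k=2\varepsilon_k+\|X^k-Z^{k+1}\|^2.$$
*Then $\bar v^k-v^k$ is a defect term, and*
$$-\bar v^k\in\partial_{\varepsilon_k}F(X^k),\qquad\|Z^k-u^k\|\le Cr_k,\qquad\sum_{k\ge l}\eta_k\le Cr_l^2.\tag{19}$$

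*Proof.* Fix an integer $J\ge1$ with $J\ge3|\lambda_j|$ and $J\ge|c_i|$ for all $i,j$. Let $\nu_t=(J-|t-J|)_+/J^2$, so that $\sum_t\nu_t=1$. Define
$$Z^k=\sum_{t=0}^{2J}\Big(\frac{q^{k+t}}{2J+1}-\nu_t\Lambda b^{k+t}\Big).$$
Up to a defect term, $Z^k$ equals $q^k-\Lambda b^k+Jv^k$. Hence $\|Z^k-u^k\|\le Cr_k$. Moreover,
$$-\bar v^k=\sum_j\sum_{t=0}^{2J}\Big(\frac1{2J+1}+\lambda_j(\nu_{t-1}-\nu_t)\Big)b_j^{k+t}.$$
For each $j$ these coefficients sum to one. They are nonnegative, because $|\nu_{t-1}-\nu_t|\le J^{-2}$. So $\bar v^k-v^k$ is a defect term, and $-\bar v^k$ is a sum over $j$ of convex combinations of subgradients $p_a^k$ of $f_j$. Only a fixed finite set of labels occurs.

For each stage $i$, let $X_i^k$ be the convex combination of two consecutive points $x_i^{k+t},x_i^{k+t+1}$ whose values $t+c_i$ and $t+1+c_i$ average to $J+1$. By (10), $X_i^k-Z^{k+1}$ is a defect term. Put $X^k=X_{i_1}^k$.

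For a label $a$ of $f_j$, let
$$D_a^k(x)=f_j(x)-f_j(x_a^k)-\langle p_a^k,x-x_a^k\rangle\ge0.$$
Then $p_a^k$ is a $D_a^k(X^k)$-subgradient of $f_j$ at $X^k$. The inclusion in (19) therefore holds with $\varepsilon_k=\sum_j\max_aD_a^k(X^k)$, where the maxima run over the labels that occur.

If $a'$ is a label of $f_j$, then $D_a^k(x_{a'}^k)\le\langle p_a^k-p_{a'}^k,x_a^k-x_{a'}^k\rangle$. Convexity, Lemma 2.3 and (iv) give $\sum_kD_a^k(X_i^k)\le Cr_0^2$ for every stage $i$ of $f_j$. This settles $j=1$.

For $j\ge2$, the function $D_a^k$ is nonnegative and has a $1/\sigma_j$-Lipschitz gradient. Hence $\|\nabla D_a^k\|^2\le2D_a^k/\sigma_j$, and
$$D_a^k(X^k)\le2D_a^k(X_i^k)+\|X^k-X_i^k\|^2/\sigma_j.$$
The difference $X^k-X_i^k$ is a defect term, so $\sum_k\eta_k\le Cr_0^2$. Starting the orbit at index $l$ gives (19). □

*Proof of Theorem 3.2.* For $\Delta t\le h$, the functions $\Delta t f_j$ belong to the normalized class for the step $h$. It therefore suffices to argue in that class with unit step.

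Lemma 2.3 and (iv) give $\|v^k\|+\|\alpha^k\|\le Cr_0$. By Lemma 2.2(a) and a shift of the starting index, $r_k\le Cr_l$ for $k\ge l$.

Let $Y^0=u^0$ and $Y^{k+1}=\operatorname{prox}_F(Y^k)$, and put $\chi^k=\bar v^k-(Y^{k+1}-Y^k)$. By (19), $\langle\chi^k,X^k-Y^{k+1}\rangle\le\varepsilon_k$. Consequently
$$\begin{aligned}\|Z^{k+1}-Y^{k+1}\|^2-\|Z^k-Y^k\|^2&=2\langle\chi^k,Z^{k+1}-Y^{k+1}\rangle-\|\chi^k\|^2\\&\le2\varepsilon_k+2\langle\chi^k,Z^{k+1}-X^k\rangle-\|\chi^k\|^2\le\eta_k.\end{aligned}$$
Thus $\|u^k-Y^k\|\le Cr_0$ for all $k$. Lemmas 2.1 and 2.2(c) give $\|Y^k-S(k)u^0\|\le Cr_0$. This proves the first estimate for the flow in (a), after a shift. Estimate (12) follows from Lemma 2.2(d) and the nonexpansiveness of $S(t)$.

Next, test the inclusion $-\bar v^{k+1}\in\partial_{\varepsilon_{k+1}}F(X^{k+1})$ at the point $X^k$. Since
$$X^{k+1}-X^k=\bar v^{k+1}+(X^{k+1}-Z^{k+2})-(X^k-Z^{k+1}),$$
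we obtain
$$F(X^{k+1})+\tfrac12\|\bar v^{k+1}\|^2\le F(X^k)+\eta_k+\eta_{k+1}.$$
Sum over $k\ge l$, and use Lemma 2.2(a), (iv) and the fact that $\bar v^k-v^k$ is a defect term. This gives
$$\sum_{k\ge l}r_k^2\le C\big(F(X^l)-\inf F+r_l^2\big).\tag{20}$$

Now let $z^*\in G$. Testing the inclusion in (19) at $z^*$ and expanding the square as above gives
$$\|Z^{k+1}-z^*\|^2+2\big(F(X^k)-\min F\big)\le\|Z^k-z^*\|^2+\eta_k.\tag{21}$$
Take $z^*$ nearest to $u^0$. Then $\|u^k-z^*\|\le CR$ and $\sum_k(F(X^k)-\min F)\le CR^2$. Inequality (20) with $l=0$ yields $\sum_kr_k^2\le CR^2$. Summing (20) over $l$ then yields
$$\sum_k(k+1)r_k^2\le CR^2.$$
Since $r_k\le Cr_l$ for $l\le k$,
$$(k+1)^2r_k^2\le C\sum_{k/2\le l\le k}(l+1)r_l^2.$$
The right side is at most $CR^2$ and tends to zero. By Lemma 2.2(c), $F(u^k)-\min F\le Cr_k\|u^k-z^*\|$. This proves both rates.

Finally, (21) shows that $\|u^k-z^*\|$ converges for every $z^*\in G$. Every weak cluster point of $(u^k)$ lies in $G$, by lower semicontinuity. Opial's lemma gives weak convergence. □

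*End of the proof of Theorem 3.1.* Inequality (20) gives (iv)⇒(i). Theorem 3.2(b), whose proof used only (iv), gives (iv)⇒(iii). Clearly (iii)⇒(ii). The other implications were proved in Section 3. □

**Remark 1.** The problem class cannot simply be enlarged. With two nonsmooth functions, DRSM satisfies (ii) but not (iii): for the indicators of two lines at angle $k^{-1/2}$, the $k$-th residual has order $k^{-1/2}$ (compare [7]). For general monotone operators, (12) fails even for the implicit Euler method. Its iterates for a planar rotation field tend to zero, while the flow stays on a circle.

**Remark 2.** The theorems neither locate the region of convergence of a scheme nor give a value of $C$. For $m\ge2$, we do not know whether (i) may be restricted to solvable problems. Condition (ii) serves that purpose in applications.

## 5. Applications

### 5.1. Comparison of schemes

In this subsection the scheme satisfies Assumption 1 and is convergent at a step $h\ge\Delta t$.

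**Corollary 5.1.** *Consider a solvable problem with the standard start. Let $\eta=C\Delta t\,V_0$ be the bound in (12), and put*
$$T(\varepsilon)=\inf\{t\ge0:\operatorname{dist}(S(t)z_0,G)\le\varepsilon\},\qquad k_\varepsilon=\inf\{k:\operatorname{dist}(u^k,G)\le\varepsilon\}.$$
*For $\varepsilon>\eta$,*
$$T(\varepsilon+\eta)\le k_\varepsilon\Delta t\le T(\varepsilon-\eta)+\Delta t.$$
*Moreover, the weak limits of the scheme and of the flow are at distance at most $\eta$.*

*Proof.* The distance from $S(t)z_0$ to $G$ is nonincreasing, so (12) gives the inequalities. The flow converges weakly [4], and the norm is weakly lower semicontinuous. □

The next result has no restriction on the tolerance.

**Corollary 5.2.** *There is $C$ such that the following hold for all sufficiently small $\mu>0$. Suppose that $G\ne\emptyset$ and*
$$\operatorname{dist}(S(t)z,G)\le e^{-\mu t}\operatorname{dist}(z,G)\qquad(t\ge0,\ z\in\operatorname{dom}\partial F),$$
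*as is the case when $F$ is $\mu$-strongly convex. Then every orbit satisfies*
$$\limsup_{k\to\infty}\operatorname{dist}(u^k,G)^{1/k}\le1-\mu\Delta t+C(\mu\Delta t)^2.$$
*For $f_1(z)=\mu z^2/2$ on $\mathbb R$ and $f_j=0$ for $j\ge2$, there is an orbit for which the left side is at least $1-\mu\Delta t-C(\mu\Delta t)^2$.*

*Proof.* Take $\Delta t=1$, $K=\lceil1/\mu\rceil$ and $\rho_k=\operatorname{dist}(u^k,G)$. Theorem 3.2 gives a constant $C_0\ge1$ with
$$\rho_{l+K}\le e^{-\mu K}\rho_l+C_0r_l,\qquad r_{l+K}\le C_0\mu(\rho_l+r_l).$$
Since $\mu K\le2$, the quantity $E_l=\rho_l+e^2C_0r_l$ satisfies $E_{l+K}\le e^{-\mu K}(1+C\mu)E_l$. Taking roots proves the upper bound.

For the quadratic problem we also have $\rho_{l+K}\ge e^{-\mu K}\rho_l-C_0r_l$. Take the standard start at $z_0=1$. By Lemma 2.2(d), $r_0\le C_1\mu\rho_0$ for a fixed $C_1\ge20C_0$. If $r_l\le C_1\mu\rho_l$ and $\mu$ is small, then $r_{l+K}\le2C_0\mu\rho_l$ and $\rho_{l+K}\ge\rho_l/10$. The condition therefore persists along multiples of $K$. For these indices, $\rho_{l+K}\ge e^{-\mu K}(1-C\mu)\rho_l$, which proves the lower bound. □

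**Remark 3.** With $\mu=1/k$, the same example keeps $\rho_k$ bounded away from zero. By Lemma 2.2(c), neither uniform order in Theorem 3.2(b) can be improved for any convergent scheme. Lower bounds of this kind for stationary gradient methods appear in [1].

### 5.2. The θ-scheme

Take $f_1=f$ and $f_2=g$. Scheme (3) has the state $\xi^k=z^k$ and four stages: $g$ at $z^k$, $f$ at $z^{k+\theta}$, $g$ at $z^{k+1-\theta}$, and $f$ at $z^{k+1}$. Assumption 1 holds for every $\theta\in(0,1/2)$, with
$$M=e=1,\qquad e_1=e_2=0,\qquad c=(0,\theta,1-\theta,1),\qquad w=(\theta,1-\theta,1-\theta,\theta).$$
Thus Theorem 3.1 applies to every choice of parameters, including $\beta_2>\beta_1$.

**Corollary 5.3.** *If $0<\beta_2\le\beta_1<2\sigma$, then the θ-scheme is convergent. Theorem 3.2 and Corollaries 5.1 and 5.2 hold for it with $u^k=z^{k+1}$.*

*Proof.* For these parameters and every solvable problem, Ma and Liao [18, Theorem 5.1(i)] prove
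$$\sum_k\|z^{k+1}-z^{k+1-\theta}\|^2<\infty.$$
The first and third lines of (3) apply the same nonexpansive map $\operatorname{prox}_{\beta_1f}(I-\beta_1\nabla g)$. Hence $\sum_k\|z^{k+\theta}-z^k\|^2<\infty$ as well.

Comparing the second line with $z^k=\operatorname{prox}_{\beta_2g}(z^k+\beta_2\nabla g(z^k))$ gives
$$\|z^{k+1}-z^{k+\theta}\|\le\|z^{k+1-\theta}-z^k\|\le(1+\beta_2/\beta_1)\|z^{k+\theta}-z^k\|.$$
The differences of subgradients in $r_k$ are linear combinations of the three substeps. So $r_k\le C\|z^{k+\theta}-z^k\|$, and (ii) holds. □

### 5.3. Other schemes

The relaxed DRSM is
$$x_1=\operatorname{prox}_{\gamma f}(\xi),\qquad x_2=\operatorname{prox}_{\gamma g}(2x_1-\xi),\qquad\xi^+=\xi+\rho(x_2-x_1).$$
It satisfies Assumption 1 with $\Delta t=\rho\gamma$, $e=1$, $e_1=1/\rho$, $e_2=0$ and $c=(0,1/\rho)$. For $0<\rho<2$ the iteration map is averaged, so its steps are square summable on solvable problems [2]. Theorem 3.2 therefore applies for every $\gamma>0$. The same holds with the order of $f$ and $g$ reversed.

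Alternating $\rho=1$ and $\rho=2$ gives a four-stage scheme with $\Delta t=3\gamma$. Its first half is firmly nonexpansive, and its second half is nonexpansive with the same fixed points. The displacements of the first half are thus square summable, and they bound $r_k$ up to a constant. Again (ii) holds.

For the constraint $z=y$ and penalty $1/\gamma$, these two methods are the generalized ADMM and the ADMM+GPRSM of [18], the latter with equal penalties. PRSM alone is not convergent in our sense. For $f$ the indicator of $\{0\}$ and $g=0$, it maps $\xi$ to $-\xi$.

For $m=1$, Assumption 1 covers the heavy-ball method with momentum in $(-1,1)$, gradient descent with any periodic sequence of positive steps, and consistent diagonally implicit Runge–Kutta methods with positive diagonal and nonnegative weights. For each of them, if the residual tends to zero on all solvable problems, then all conclusions of Theorem 3.2 hold.

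## 6. Numerical evidence

We ran no new experiments. The iteration counts below come from Tables 1 and 2 of [18], for a total variation deblurring problem with a common target objective value. We omit one θ-scheme run that reached the iteration limit, and FISTA, whose coefficients vary with $k$.

| Scheme | Parameters | $\Delta t$ | Iterations $k$ | $k\Delta t$ |
|---|---|---|---|---|
| θ-scheme | $\beta_1=0.3,\ \beta_2=0.2$ | 0.8 | 2852 | 2281.6 |
| θ-scheme | $\beta_1=0.7,\ \beta_2=0.5$ | 1.9 | 1202 | 2283.8 |
| θ-scheme | $\beta_1=0.8,\ \beta_2=0.5$ | 2.1 | 1088 | 2284.8 |
| θ-scheme | $\beta_1=0.9,\ \beta_2=0.8$ | 2.6 | 879 | 2285.4 |
| θ-scheme | $\beta_1=\beta_2=0.9$ | 2.7 | 847 | 2286.9 |
| θ-scheme | $\beta_1=\beta_2=1$ | 3 | 763 | 2289 |
| ADMM+GPRSM | $\gamma=1$ | 3 | 763 | 2289 |
| Generalized ADMM | $\gamma=1,\ \rho=1.5$ | 1.5 | 1526 | 2289 |

The last column varies by less than 0.4%, in line with Corollaries 5.1 and 5.2. Our results do not predict this particular accuracy. Their constants are not explicit, the experiment used inexact proximal steps and an objective-based stopping rule, and the sixth row lies on the boundary of the range in Corollary 5.3.

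## 7. Conclusion

For convex problems with at most one nonsmooth term and schemes satisfying Assumption 1, convergence in the sense of Theorem 3.1 determines the rate. Every such convergent scheme has worst-case last-iterate order $1/k$ and follows the gradient flow with first-order accuracy for all time. On ill-conditioned strongly convex problems, the leading term of its worst-case linear rate depends only on $\Delta t$. To this order, two schemes can differ only in the time step they admit and the work that a step requires.
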